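# Short Proofs for Shaped Search in Geometric Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shaped search problem of Chhabra, Jacobs and Štefankovič (2007), an agent receives membership oracles for a shrinking sequence of sets, one at a time, and must produce a point of the last set. Their main results are efficient agents for rectangles, ellipsoids and convex bodies. We give short, self-contained proofs of all three. For convex bodies the agent keeps one inscribed simplex and runs a random walk whose analysis is a second-moment recursion. No isoperimetric inequality, mixing theorem, covariance estimate or ellipsoid method is used. For rectangles we use a volume count and a first-moment calculation. For ellipsoids we observe that ray-shooting implements steepest descent. The last two arguments also improve the original bounds.

**Keywords:** computational learning theory, shaped search, membership queries, convex bodies

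## 1. Introduction

A target that is too small to be found by chance can become easy to find if a teacher approaches it in stages. Chhabra et al. (2007) modeled this training method by a sequence of nested concepts, each retaining at least a $\gamma$ fraction of the volume of its predecessor. Their most general theorem says that for convex bodies in $\mathbb{R}^d$, polynomially many queries per stage suffice.

Our aim is to prove that theorem by elementary means. Their summary of results contains two other theorems, on rectangles and ellipsoids, with sharper bounds that do not follow from the general one. We prove those as well. We know of no later proofs of these three theorems.

The original argument for convex bodies rests on four substantial results: the analysis of the ball walk, covariance estimation from samples, the sandwiching of isotropic bodies, and the shallow-cut ellipsoid method. One could substitute newer algorithms for sampling (Kook et al., 2024) and rounding (Liu et al., 2026), but these rest in turn on isoperimetry. Our argument differs in two respects. First, it does not ask for nearly uniform samples. It asks only for a random point that has a fair chance of landing in any given large convex subset. Second, the same random points also do the rounding. We retain two ideas of Chhabra et al.: preparing points before the next oracle arrives, and backing them up with an expensive search that is rarely needed.

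Several of our tools are borrowed. Rounding by enlarging a simplex goes back to Lenstra (1983) and Applegate and Kannan (1991), and the latter also replace a body by a penalty built from its gauge. Bubley et al. (1998) showed that coupling can replace isoperimetry in sampling a convex body. Our walk is a Langevin algorithm. Such algorithms have been combined with Gaussian smoothing (Chatterji et al., 2020), function-value queries (Roy et al., 2022) and gauge penalties (Yu et al., 2024). Our coupling calculation follows Dalalyan and Karagulyan (2019). What we add is a gradient estimate that costs one membership query, and a reduction of error-free shaped search to the weak guarantee that this coupling provides.

Section 2 gives the model and the results. Sections 3 and 4 treat rectangles, Section 5 treats ellipsoids, and Section 6 treats convex bodies. These four sections are independent of one another. Section 7 lists open questions.

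## 2. The Shaping Model

All concepts are compact subsets of $\mathbb{R}^d$ of positive volume. We write $B$ for the Euclidean unit ball. We assume $d\ge2$. (For $d=1$ every concept is an interval, and Sections 3 and 4 apply with $\ln d$ replaced by $1$.)

**Definition 2.1** Let $\gamma\in(0,1)$. Concepts $S_0\supseteq S_1\supseteq\dots\supseteq S_k$ form a *$\gamma$-shaping sequence* if $\mathrm{vol}(S_{t+1})\ge\gamma\,\mathrm{vol}(S_t)$ for all $t<k$.

The sequence is fixed in advance. The agent knows $S_0$ and $\gamma$. It receives the oracles for $S_1,\dots,S_k$ in order and cannot return to an earlier one. It learns $k$ only on reaching the last oracle, and it must output a point of $S_k$ with zero probability of error. It uses *$q$ queries per oracle* if, on every such sequence, its expected total number of queries is at most $kq$.

An agent is *oblivious* if its positive queries to each $S_t$ are independent uniform draws from $S_t$. As in the original paper, it may decide adaptively when to stop drawing.

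### 2.1 Our Results

The first statement is Theorem 2.7 of Chhabra et al. (2007).

**Theorem 2.2** *For axis-parallel rectangles there are agents with the following numbers of queries per oracle:*

1. *randomized, $O(\frac1\gamma+(d+\ln\frac1\gamma)\ln d)$, for every $\gamma$;*
2. *randomized and oblivious, $O(d/\gamma)$, for every $\gamma$;*
3. *deterministic, $O(\ln d)$, for every constant $\gamma>1/2$.*

One algorithm gives both parts 1 and 3. It also achieves $O(\ln d)$ queries for *every* constant $\gamma$ when randomized, which answers their Question 1 (see Remark 1).

A *ray-shooting query* specifies a line through a point of the concept and returns the endpoints of the resulting chord. The *eccentricity* of an ellipsoid is the ratio of its longest axis to its shortest.

**Theorem 2.3** *For ellipsoids of eccentricity at most $L$ and every $\gamma\ge1/2$, there is a deterministic agent using $(d+1)\lceil3L^2\rceil$ ray-shooting queries per oracle.*

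This implies their Theorem 2.8, which gives $O(L^2d^{3/2}\ln d)$ for $\gamma>1/2$. The last statement is their Theorem 2.10.

**Theorem 2.4** *For convex bodies and every $\gamma\in(0,1)$, there is a randomized agent using $\mathrm{poly}(d,1/\gamma)$ membership queries per oracle.*

## 3. Corner-testing Algorithm for Rectangles

In this section we prove parts 1 and 3 of Theorem 2.2. Write $A^i$ for the $i$-th side of a rectangle $A$, and $|A^i|$ for its length. Fix $\varepsilon\in(0,1/4]$. Let $A^\circ$ be obtained from $A$ by trimming an $\varepsilon$ fraction from both ends of every side. Starting with $A=S_0$, the agent maintains

$$A^\circ\subseteq S_t\subseteq A.\tag{1}$$

No side shrinks by a larger factor than the volume does, so (1) implies

$$|S_{t+1}^i|\ge\gamma(1-2\varepsilon)|A^i|\ge\gamma|A^i|/2.\tag{2}$$

> **input:** $A$ satisfying (1), and a point $x\in S_{t+1}$.
>
> **while** the lowest or the highest corner $y$ of $A^\circ$ is outside $S_{t+1}$ **do**
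>
> 1. Find $i$ with $y_i\notin S^i_{t+1}$, by binary search over the points $(y_1,\dots,y_j,x_{j+1},\dots,x_d)$, $0\le j\le d$.
> 2. Cut $A^i$ at $y_i$ and keep the part containing $x_i$.
> 3. On the line $x+\mathbb{R}e_i$, make $\lceil\log_2(2/(\varepsilon\gamma))\rceil$ bisection steps between $x_i$ and each end of $A^i$. Move that end inward to each negative query.

Algorithm 1: Corner-testing algorithm

**Lemma 3.1** *Algorithm 1 restores (1) for $S_{t+1}$. Its amortized cost per oracle is*

$$O\left(1+\min\left\{d,\frac{\ln(1/\gamma)}{\varepsilon}\right\}\ln\frac{d}{\varepsilon\gamma}\right).$$

**Proof:** No point of $S_{t+1}$ is removed from $A$. On termination, $S_{t+1}$ contains two opposite corners of $A^\circ$, and hence all of $A^\circ$.

An iteration costs $O(\ln(d/(\varepsilon\gamma)))$ queries. By (2), step 3 brings both ends of $A^i$ within $\varepsilon|S^i_{t+1}|\le\varepsilon|A^i|$ of the ends of $S^i_{t+1}$. Thus $i$ is not selected again for this oracle, and there are at most $d$ iterations per oracle. Also, step 2 multiplies $\mathrm{vol}(A)$ by at most $1-\varepsilon$, while $\mathrm{vol}(A)\ge\gamma^k\mathrm{vol}(S_0)$ throughout. So there are at most $k\ln(1/\gamma)/\varepsilon$ iterations in total. ■

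It remains to supply $x$.

**Proof of parts 1 and 3 of Theorem 2.2:** For part 1, take $\varepsilon=1/(4d)$. Then (1) gives $\mathrm{vol}(A)\le2\,\mathrm{vol}(S_t)$, so uniform sampling from $A$ finds $x$ in at most $2/\gamma$ expected queries. The cost per oracle is $O(1/\gamma+d\ln(d/\gamma))$. This is $O(1/\gamma+d\ln d)$, because $d\ln(1/(d\gamma))\le1/\gamma$.

For part 3, take $\varepsilon=(2\gamma-1)/4$. Then $\gamma(1-2\varepsilon)>1/2$, so by (2) the center of $A$ can serve as $x$. Lemma 3.1 gives $O(\ln d)$. ■

**Remark 1** For arbitrary $\gamma$ one can take $\varepsilon=\gamma/6$ and sample $x$ from $A^\circ$. (Sampling away from the boundary is familiar from work on dispersion; see Ullrich and Vybíral, 2018.) Put $\lambda_i=|S^i_{t+1}|/|S^i_t|$. The fraction of the $i$-th side of $A^\circ$ lying outside $S^i_{t+1}$ is at most $(1-\lambda_i)/(1-2\varepsilon)\le(1+\gamma/2)(1-\lambda_i)$. So a sample succeeds with probability at least

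$$\prod_i\lambda_i\Big(1-\frac\gamma2\big(\lambda_i^{-1}-1\big)\Big)\ge\frac\gamma2,$$

where we used $\sum_i(\lambda_i^{-1}-1)\le\prod_i\lambda_i^{-1}\le1/\gamma$. By Lemma 3.1, $O(\ln d)$ queries per oracle suffice for every constant $\gamma$.

## 4. Bootstrapping in Expectation

For part 2 we use the two sampling phases that appear in the original analysis. We control only the *expected* volume of the outer rectangle, which removes the need for tail bounds, failure events and restarts.

**Proof of part 2 of Theorem 2.2:** The agent maintains a rectangle $A\supseteq S_t$ with $\mathbb{E}\,\mathrm{vol}(A)\le\mathrm{e}\,\mathrm{vol}(S_t)$, starting from $A=S_0$. Let $S=S_{t+1}$. All queries to $S$ are independent uniform points of $A$, so the agent is oblivious.

The agent first samples until $m=2d+2$ points have landed in $S$. Let $I$ be their bounding box. It then draws a Poisson number of further points, with mean $2d\,\mathrm{vol}(A)/\mathrm{vol}(I)$.

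Extend $I$ outward through each of its facets to the boundary of $A$. This gives $2d$ prisms with disjoint interiors. A negative point in a prism lies beyond the corresponding facet of $S$, because its other coordinates lie in the sides of $I$. For each prism containing negative second-phase points, move the facet of $A$ inward to the one nearest $I$. The resulting rectangle $A'$ contains $S$.

Condition on $A$ and $I$. In a prism in direction $\pm e_i$, the $i$-th coordinates of the second-phase points form a Poisson process of rate $2d/|I^i|\ge2d/|S^i|$. Hence the $2d$ gaps between the facets of $S$ and $A'$ are independent, and those in direction $\pm e_i$ have mean at most $|S^i|/(2d)$. Therefore

$$\mathbb{E}\,\mathrm{vol}(A')\le(1+1/d)^d\,\mathrm{vol}(S)\le\mathrm{e}\,\mathrm{vol}(S).$$

The ratios $|I^i|/|S^i|$ are independent. Each is the range of $m$ uniform points of $[0,1]$, and so has density $m(m-1)s^{m-2}(1-s)$. Its reciprocal has mean $m/(m-2)=1+1/d$. Given $A$, the expected number of queries is thus at most $(m+2d\mathrm{e})\mathrm{vol}(A)/\mathrm{vol}(S)$. Averaging over $A$ gives $O(d/\gamma)$. At the last oracle the agent outputs any positive point. ■

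## 5. Ellipsoids of Bounded Eccentricity

A point near the center of one ellipsoid lies in the next, by the following lemma.

**Lemma 5.1** *If an ellipsoid $F\subseteq B$ has $\mathrm{vol}(F)\ge\mathrm{vol}(B)/2$, then every $x$ with $|x|\le1/16$ is interior to $F$.*

**Proof:** Let $u$ be the center of $F$ and put $r=|u|$. If $u\pm v\in B$ then $|v|^2\le1-r^2$, so every semi-axis of $F$ is at most $\sqrt{1-r^2}$. Suppose $x$ is not interior to $F$. The shortest semi-axis is the radius of a ball about $u$ inside $F$, so it is at most $\min\{r+1/16,\,1-r\}$. Considering $r\le1/2$ and $r\ge1/2$ separately, we get

$$\frac{\mathrm{vol}(F)}{\mathrm{vol}(B)}\le\min\Big\{r+\frac1{16},\,1-r\Big\}\sqrt{1-r^2}\le\frac{\sqrt3}4+\frac1{16}<\frac12,$$

a contradiction. ■

**Proof of Theorem 2.3:** The agent keeps a point $x$ interior to $S_t$, starting at the center of $S_0$. Write $S_t=\{f\le1\}$, where $f(y)=(y-c)^{\mathrm T}Q(y-c)$ and the eigenvalues of $Q$ lie in $[\lambda/L^2,\lambda]$. Put $g=Q(x-c)$.

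Shooting along $x+\mathbb{R}e_i$ returns the roots $s_\pm$ of $Q_{ii}s^2+2g_is+f(x)-1$. They satisfy

$$\frac1{s_+}+\frac1{s_-}=\frac{2g_i}{1-f(x)}.$$

So $d$ queries determine $g$ up to a positive factor. If $g=0$ then $x=c$. Otherwise the agent shoots along $x+\mathbb{R}g$ and moves to the midpoint $x'$ of the chord. The midpoint minimizes $f$ on that line, so

$$f(x')\le f(x-g/\lambda)\le(1-L^{-2})^2f(x).$$

The second inequality is immediate in an eigenbasis of $Q$. After $\lceil3L^2\rceil$ such steps, $\sqrt{f(x)}\le\mathrm{e}^{-3}<1/16$. Mapping $S_t$ affinely onto $B$ and applying Lemma 5.1 shows that $x$ is interior to $S_{t+1}$. ■

The original agent happens to shoot only in coordinate directions. Appendix A gives a short proof under that extra restriction.

## 6. Arbitrary Convex Bodies

Informally, the agent holds a simplex $\Delta\subseteq S_t$ and draws batches of random points around it. If $S_t$ extends far beyond $\Delta$, some point is likely to let it double the volume of $\Delta$. If not, some point is likely to lie well inside $S_{t+1}$, and the agent moves a shrunken copy of $\Delta$ there.

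For a convex body $C$, let $C_{-s}=\{x:x+sB\subseteq C\}$. If $K$ is a convex body containing both $C$ and $B$, then

$$\mathrm{vol}(C)-\mathrm{vol}(C_{-s})\le s\cdot\mathrm{area}(\partial K)\le sd\,\mathrm{vol}(K).\tag{3}$$

Indeed, the left side equals $\int_0^s\mathrm{area}(\partial C_{-u})\,\mathrm du$, and the surface area of convex sets is monotone under inclusion. For the second inequality, $d\,\mathrm{vol}(K)=\int_{\partial K}\langle x,\nu\rangle$, where $\nu$ is the outer unit normal, and $\langle x,\nu\rangle\ge1$ because $B\subseteq K$.

The random points come from the next lemma, which is proved in Section 6.2.

**Lemma 6.1** *Let $K$ be a convex body with $B\subseteq K\subseteq RB$, let $\delta\in(0,1)$, and put $\rho=\delta/(4d)$. Using $\mathrm{poly}(d,R,1/\delta)$ membership queries to $K$, one can draw a point $X$ such that*

$$\Pr(X\in C_{-\rho})\ge\delta/24$$

*for every convex body $C\subseteq K$ with $\mathrm{vol}(C)\ge\delta\,\mathrm{vol}(K)$.*

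### 6.1 The Agent

The agent always uses affine coordinates in which its current simplex $\Delta$ is regular with inscribed ball $B$. The vertices $v_0,\dots,v_d$ then have norm $d$. Let $\ell_0,\dots,\ell_d$ be the barycentric coordinates. Replacing $v_i$ by $x$ multiplies the volume of $\Delta$ by $|\ell_i(x)|$. Since $x=\sum_i\ell_i(x)v_i$, we have

$$|x|\le2d^2\max_i|\ell_i(x)|.\tag{4}$$

Call $x\in S_t$ *improving* if $|\ell_i(x)|\ge2$ for some $i$. Put $R=16d^3$ and $K=S_t\cap RB$.

**Lemma 6.2** *If $S_t\not\subseteq RB$, then $K$ contains a convex body of volume at least $\mathrm{vol}(K)/6$ that consists of improving points.*

**Proof:** There is $p\in K$ with $|p|=R$. By (4), $|\ell(p)|\ge8d$ for some $\ell=\ell_i$. Split $K$ into the three convex pieces on which $\ell\ge2$, $\ell\le-2$ and $|\ell|\le2$. One of them has at least a third of the volume. If it is one of the first two, we are done. Otherwise shrink the third piece toward $p$ by the factor $1-1/(2d)$. The image lies in $K$, retains at least half of the volume, and satisfies $|\ell|\ge4-2=2$. ■

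Set

$$\delta=\frac\gamma6,\qquad\rho=\frac\delta{4d},\qquad\varepsilon=\frac\rho d,\qquad H=\Big(\frac R\varepsilon\Big)^d,\qquad N=\Big\lceil\frac{24}\delta\ln\big(4H^{2d+3}\big)\Big\rceil.$$

Both $\ln H$ and $N$ are bounded by polynomials in $d$ and $1/\gamma$. A *batch* consists of $N$ independent points drawn by Lemma 6.1 for $K$.

Call $x$ an *anchor* if $x+\varepsilon\Delta\subseteq S_{t+1}$. This can be tested with $d+1$ queries. Every point of $(S_{t+1})_{-\rho}$ is an anchor, since $\varepsilon\Delta\subseteq\rho B$.

Initially $\Delta$ is a simplex of maximum volume in the known body $S_0$. The agent performs the following round for $t=0,\dots,k-1$, and then outputs a vertex of $\Delta$.

> 1. Draw a batch. If it contains an improving point, exchange that point for the corresponding vertex of $\Delta$ and repeat step 1.
> 2. Pass to the oracle for $S_{t+1}$ and look for an anchor in the last batch.
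> 3. If there is none, repeat the following trial until an anchor is found: choose an integer $i\ge1$ with probability $2^{-i}$, and test a uniform point of $2^iB$.
> 4. Replace $\Delta$ by $x+\varepsilon\Delta$, where $x$ is the anchor.

Algorithm 2: Round $t$ of the agent for convex bodies

**Proof of Theorem 2.4:** Each round ends with $\Delta\subseteq S_{t+1}$, so the output is always correct. To count queries, let $Z=\mathrm{vol}(S_t)/\mathrm{vol}(\Delta)\ge1$.

*Cost of steps 1 and 2.* Initially $|\ell_i|\le1$ on $S_0$, so $S_0\subseteq RB$ by (4), and $Z\le R^d\le H$. An exchange at least halves $Z$, and step 4 multiplies $Z$ by at most $\varepsilon^{-d}\le H$. This gives the following fact.

> $(*)$ In any $j$ consecutive rounds that begin with $Z\le H$, steps 1–3 are performed with $Z\le H^j$, and at most $j\log_2(2H)$ batches are drawn.

Taking $j=k$ shows that steps 1 and 2 cost $\mathrm{poly}(d,1/\gamma)$ queries per oracle.

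*Cost of step 3, if it is reached.* On $S_t$ we have $|\ell_i|\le Z$, so $S_t\subseteq2d^2Z\,B$ by (4). By (3), the anchors have volume at least $(\gamma-\rho d)\mathrm{vol}(S_t)\ge(\gamma/2)\mathrm{vol}(B)$. Consider the value of $i$ with $2d^2Z\le2^i<4d^2Z$. It shows that a trial succeeds with probability at least $2^{-i}\cdot(\gamma/2)2^{-id}$. The expected number of trials is therefore at most

$$(2/\gamma)(4d^2Z)^{d+1}.\tag{5}$$

*Step 3 is rarely reached.* Before each batch is drawn, assign it a convex body $C\subseteq K$. Take $C=S_{t+1}$ if $S_t\subseteq RB$, and take the body from Lemma 6.2 otherwise. Say that the batch *misses* if it has no point in $C_{-\rho}$. By Lemma 6.1, given the past, it misses with probability at most

$$\theta=(1-\delta/24)^N\le\tfrac14H^{-2d-3}.$$

Call a round *bad* if its last batch misses, and *good* otherwise. A last batch has no improving point. Hence in a good round it was drawn with $S_t\subseteq RB$, and it contains an anchor. So step 3 is skipped, and the next round begins with $Z\le R^d\varepsilon^{-d}=H$.

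Fix $t$. If round $t$ reaches step 3, then for some $j\ge1$ it is the $j$-th round of a maximal run of bad rounds. That run begins at round $t-j+1$ with $Z\le H$. By $(*)$, at least $j$ of the first $\lfloor j\log_2(2H)\rfloor$ batches from that round onward must miss. A union bound over subsets of these batches shows that this has probability at most $(2H)^j\theta^j$.

In this event $Z\le H^j$, and since $4d^2\le H$, the quantity (5) is at most $(2/\gamma)H^{2j(d+1)}$. The expected number of trials in round $t$ is thus at most

$$\frac2\gamma\sum_{j\ge1}\big(2\theta H^{2d+3}\big)^j\le\frac2\gamma.$$

Each trial costs $d+1$ queries. ■

### 6.2 Hitting Large Convex Subsets

We use one standard fact about diffusions (see, e.g., Dalalyan and Karagulyan, 2019, Section 2). Let $U$ be smooth, with Hessian between two positive multiples of the identity, and let $W$ be a Brownian motion. Then

$$\mathrm dY_s=-\nabla U(Y_s)\,\mathrm ds+\sqrt2\,\mathrm dW_s\tag{6}$$

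has a unique strong solution, and the density $\pi\propto\mathrm e^{-U}$ is stationary for it. This reflects the identity $\nabla\pi+\pi\nabla U=0$. We assume nothing about rates of convergence.

**Proof of Lemma 6.1:** We construct a density that is large on $K$, estimate the gradient of its logarithm by single queries, and use these estimates to track (6).

*The density.* Let $\|x\|_K=\inf\{s>0:x\in sK\}$ be the gauge of $K$. It is convex and $1$-Lipschitz, and $\|x\|_K\le|x|$. Let $\xi$ be a standard Gaussian vector, put $h=1/(4d^2)$ and $\mu=R^{-2}$, and define

$$V(x)=2d\max\{\|x\|_K-1,\,0\},\qquad U(x)=\mathbb E\,V(x+h\xi)+\mu|x|^2/2.$$

Jensen's inequality gives $U\ge V$. On $K$ we have $U\le2dh\sqrt d+1/2\le1$. The set $\{V\le s\}=(1+s/(2d))K$ has volume at most $\mathrm e^{s/2}\mathrm{vol}(K)$ and lies in $(1+s)RB$. Writing $\mathrm e^{-V}=\int_0^\infty\mathrm e^{-s}\mathbf 1[V\le s]\,\mathrm ds$, we obtain

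$$\frac{\mathrm{vol}(K)}{\mathrm e}\le\int\mathrm e^{-U}\le2\,\mathrm{vol}(K),\qquad\int|x|^2\mathrm e^{-U}=O(R^2)\,\mathrm{vol}(K).$$

So $\pi\propto\mathrm e^{-U}$ has second moment $O(R^2)$, and $\pi\ge1/(6\,\mathrm{vol}(K))$ on $K$. By (3), every $C$ as in the lemma has $\mathrm{vol}(C_{-2\rho})\ge(\delta/2)\mathrm{vol}(K)$, and hence $\pi(C_{-2\rho})\ge\delta/12$.

It now suffices to draw a point $X$ that can be coupled with $Y\sim\pi$ so that

$$\mathbb E|X-Y|^2\le\rho^2\delta/24.\tag{7}$$

For then Markov's inequality gives $\Pr(X\in C_{-\rho})\ge\Pr(Y\in C_{-2\rho})-\Pr(|X-Y|>\rho)\ge\delta/24$.

*The gradient.* Differentiating the Gaussian kernel gives

$$\nabla U(x)=\mu x+h^{-1}\,\mathbb E[V(x+h\xi)\,\xi].\tag{8}$$

Draw $\xi$ and an independent uniform $u\in[0,1]$. Put $z=x+h\xi$ and

$$G(x)=\mu x+\frac{2d|z|}h\,\mathbf 1\big[z\notin(1+u|z|)K\big]\,\xi.$$

Computing $G(x)$ takes one membership query. Given $\xi$, the indicator has mean $V(z)/(2d|z|)$, so $\mathbb E\,G(x)=\nabla U(x)$.

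In the rest of the proof, "poly" means an explicit polynomial in $d$ and $R$. Since $V$ is convex and $2d$-Lipschitz, (8) and the definition of $G$ give

$$\mu I\preceq\nabla^2U\preceq\mathrm{poly}\cdot I,\qquad|\nabla U(x)|^2\le\mathbb E|G(x)|^2\le\mathrm{poly}\cdot(1+|x|^2).\tag{9}$$

*The walk.* Fix a step size $\eta\le1$. Starting at $X_0=0$, and using fresh $\xi,u$ at each step, set

$$X_{n+1}=X_n-\eta\,G(X_n)+\sqrt2\,(W_{(n+1)\eta}-W_{n\eta}).$$

For the analysis, let $Y$ be the stationary solution of (6) driven by the same $W$, and put $w_n^2=\mathbb E|X_n-Y_{n\eta}|^2$. The Brownian increments cancel, so $X_{n+1}-Y_{(n+1)\eta}=a+b+c$, where

$$\begin{aligned}
a&=\big(X_n-\eta\nabla U(X_n)\big)-\big(Y_{n\eta}-\eta\nabla U(Y_{n\eta})\big),\\
b&=\int_{n\eta}^{(n+1)\eta}\big(\nabla U(Y_s)-\nabla U(Y_{n\eta})\big)\,\mathrm ds,\\
c&=\eta\big(\nabla U(X_n)-G(X_n)\big).
\end{aligned}$$

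For a sufficiently large $M=\mathrm{poly}$ and every $\eta\le\mu/(2M)$, we have $w_0^2\le M$ and the following three bounds.

- $\mathbb E|a|^2\le(1-\mu\eta)^2w_n^2$, because $0\preceq I-\eta\nabla^2U\preceq(1-\mu\eta)I$.
- $\mathbb E|b|^2\le M\eta^3$. Indeed, by (6) and stationarity, $\mathbb E|Y_s-Y_{n\eta}|^2\le2\eta^2\,\mathbb E|\nabla U(Y_0)|^2+4d\eta\le\mathrm{poly}\cdot\eta$ on the range of integration, and $\nabla U$ is poly-Lipschitz.
- $\mathbb E|c|^2\le M\eta^2(1+w_n^2)$, by (9) and $\mathbb E|X_n|^2\le2w_n^2+O(R^2)$.

Given $X_n$ and the whole path of $Y$, the vectors $a$ and $b$ are determined and $c$ has mean zero. Using also $|a+b|^2\le|a|^2/(1-\mu\eta)+|b|^2/(\mu\eta)$, we obtain

$$w_{n+1}^2\le(1-\mu\eta)w_n^2+\frac{M\eta^2}\mu+M\eta^2(1+w_n^2)\le\Big(1-\frac{\mu\eta}2\Big)w_n^2+\frac{2M\eta^2}\mu.$$

Hence $w_n^2\le M\mathrm e^{-\mu\eta n/2}+4M\eta/\mu^2$. Put $\tau=\rho^2\delta/48$, and choose

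$$\eta=\frac{\mu^2\tau}{4M},\qquad n=\Big\lceil\frac2{\mu\eta}\ln\frac M\tau\Big\rceil.$$

Then $w_n^2\le2\tau$, so $X=X_n$ satisfies (7). It costs $n=\mathrm{poly}(d,R,1/\delta)$ queries. ■

## 7. Discussion and Open Questions

For rectangles and ellipsoids, the shorter proofs also give better bounds. For convex bodies, simplicity costs efficiency: the polynomial in Section 6 has large degree, and modern samplers would give a much smaller one. On the other hand, the proof uses only the hitting property of Lemma 6.1, which asks for less than uniform sampling.

**Question 1** *Can the guarantee of Lemma 6.1 be achieved with asymptotically fewer queries than nearly uniform sampling requires?*

In Algorithm 1 with constant $\varepsilon$ and $\gamma$, the dimension enters the query count only through the search for a violated coordinate.

**Question 2** *For constant $\gamma$, does every randomized agent for rectangles need $\Omega(\ln d)$ queries per oracle?*

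## Appendix A. Shooting in Coordinate Directions

The theorems above do not use this appendix. We prove the matrix estimate behind the original ellipsoid agent (Chhabra et al., 2007, Lemma 2.9), with $4$ in place of their constant $5$. The proof uses an energy identity and a Frobenius bound, as theirs does, but applies them directly to the iterates. This is in the style of the classical analysis of relaxation methods (see Oswald, 1994).

**Lemma A.1** *Let $D$ be symmetric with eigenvalues in $[1/L,1]$, let $v_1,\dots,v_d$ be orthonormal, and put $u_i=Dv_i/|Dv_i|$ and $\alpha=1/\sqrt d$. Then*

$$\Big\|\prod_{i=1}^d(I-\alpha u_iu_i^{\mathrm T})\Big\|_2^2\le1-\frac1{4L^2\sqrt d}.$$

**Proof:** Number the factors in the order in which they act. Given $x_0$, put $r_i=\langle u_i,x_{i-1}\rangle$ and $x_i=x_{i-1}-\alpha r_iu_i$. Then $|x_0|^2-|x_d|^2=\alpha(2-\alpha)|r|^2\ge\alpha|r|^2$. Since $x_0=x_{i-1}+\alpha\sum_{j<i}r_ju_j$, we have

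$$\langle v_i,Dx_0\rangle=|Dv_i|\,r_i+\alpha\sum_{j<i}\langle v_i,Du_j\rangle r_j.$$

The coefficients satisfy $\sum_{i,j}\langle v_i,Du_j\rangle^2=\sum_j|Du_j|^2\le d$. Hence $|x_0|/L\le|Dx_0|\le(1+\alpha\sqrt d)|r|=2|r|$, and the claim follows. ■

In the notation of Section 5, take $D=(Q/\lambda)^{1/2}$ and $v_i=e_i$. Moving $x$ an $\alpha$ fraction of the way to the midpoint of its chord in direction $e_i$ multiplies $D(x-c)$ by $I-\alpha u_iu_i^{\mathrm T}$. Lemmas A.1 and 5.1 therefore give an agent using $O(L^2d^{3/2})$ axis-parallel queries per oracle.
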